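# THE COST OF NOT KNOWING THE SLOPE IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** The root of a regression function of one variable is to be located within $\pm\Delta$ with guaranteed confidence. If the slope $\alpha$ and the error variance $\sigma^2$ at the root were known, about $n^*=z^2\sigma^2/(\alpha\Delta)^2$ observations would suffice, $z$ being the normal quantile. We find how many more are needed on average as $\Delta\to0$, in the minimax sense, when all sequential designs, stopping rules and estimates are allowed.

The function is assumed to lie between two lines through its root and to have a known degree of smoothness $s$ near it. The errors have bounded fourth moments and a smooth positive variance. The additional number is then of exact order $(n^*)^{2/(s+1)}$ for $1<s\le2$ and $(n^*)^{s/(2s-1)}$ for $2\le s<\infty$. For functions analytic and uniformly bounded in a disc of known radius $\rho$ about the root, it is asymptotic to

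$$\frac{2\sigma(1+z^2)^{1/2}}{\pi\rho\alpha}\,(n^*)^{1/2}\log n^*.$$

The lower bounds hold already for normal errors of known variance. They are attained by a procedure built on Venter's paired observations, and a spreading of the design is shown to be necessary.

**2. Introduction.** At any point $x$ of an interval we may observe $Y(x)=M(x)+Z(x)$, where $EZ(x)=0$. Let $\theta$ be the root of $M$, and put $\alpha=M'(\theta)$, $\sigma^2(x)=EZ^2(x)$ and $\sigma=\sigma(\theta)$. The recursion of Robbins and Monro [15] attains the asymptotic variance $\sigma^2/(\alpha^2n)$ when its gain is matched to $\alpha$.

Venter [20] attained this variance with $\alpha$ unknown. He observed in pairs, at a distance of order $n^{-\gamma}$ on either side of the current estimate, and estimated $\alpha$ from the differences. He pointed out that a wider spacing improves the slope estimate but biases the root estimate, and suggested $\gamma=\frac14$. Later work made the pairs appear dispensable. Lai and Robbins [10], [11] reached the same variance with $\sum(X_i-\theta)^2$ of order $\log n$, and averaging [14] reaches it with no slope estimate. Finer error bounds for a given sample size are in [12] and [16].

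The slope cannot be avoided when the accuracy is prescribed, since it then determines when to stop. A *procedure* consists of a sequential choice of points $X_1,X_2,\dots$, a stopping time $N$ and an estimate $\hat\theta$, all possibly randomized. Given the past, the $i$th observation is distributed as $Y(X_i)$. Fix $0<\delta<1$, let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\Phi(z)=1-\delta/2$. A procedure is *valid* on a class of problems if

$$P(|\hat\theta-\theta|\le\Delta)\ge1-\delta \tag{1}$$

for every member of the class. Its *excess* is the supremum over the class of

$$EN/n^*-1,\qquad n^*=z^2\sigma^2/(\alpha\Delta)^2. \tag{2}$$

For a normal mean with known variance, Stein and Wald [19] showed that sequential sampling cannot improve on the fixed sample size. When the variance is unknown, the rule of Chow and Robbins [3] is efficient to first order. Simons [18] showed that exact validity then costs only a bounded number of observations; see also Woodroofe [21].

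For roots, Farrell [5] constructed confidence intervals of bounded length. Stopping rules of the Chow-Robbins type were studied by Sielken [17] and by Glynn and Whitt [6]. The results on these rules are first-order limit theorems for a fixed $M$. We know of no earlier determination of the order of (2) under the requirement (1).

Let $\mathcal E_s(\Delta)$ be the infimum of the excess over procedures valid on the class $\mathcal P_s$ of Section 3. Put

$$r=\begin{cases}\Delta^{2(s-1)/(s+1)},&1<s\le2,\\ \Delta^{2(s-1)/(2s-1)},&2\le s<\infty,\\ \Delta\log(1/\Delta),&s=\infty.\end{cases} \tag{3}$$

Theorems 1, 2 and 3 together show that, as $\Delta\to0$,

$$\mathcal E_s(\Delta)\asymp r\quad(1<s<\infty),\qquad \mathcal E_\infty(\Delta)\sim\frac{4(1+z^{-2})^{1/2}}{\pi\rho}\,\Delta\log\frac1\Delta. \tag{4}$$

Multiplication by $n^*$ gives the numbers in the summary. For example, a bounded second derivative leads to a cost of order $(n^*)^{2/3}$ observations, in contrast with Simons' bounded cost.

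The cause is the conflict that Venter noticed. A stopping time close to $n^*$ is an accurate estimate of the slope. But when the curvature is unknown, information about the slope is bought with information about the root. Section 4 gives a procedure that balances the two, and Section 5 shows that no procedure does essentially better.

**3. Conditions and preliminaries.** Observations are taken in $J=[-1,1]$, and $\Pi$ denotes projection onto $J$. Constants $0<a<b$, $0<\sigma_-\le\sigma_+$, $0<\rho<1$, $L>0$ and $1<s\le\infty$ are given. The class $\mathcal P_s$ consists of all problems satisfying the four conditions below.

MI: $|\theta|\le1-\rho$, and $a\le M(x)/(x-\theta)\le b$ for $x\in J$, $x\ne\theta$.

MII: If $s<\infty$, let $j=\lceil s\rceil-1$. On $(\theta-\rho,\theta+\rho)$ the function $M$ has $j$ derivatives, $|M^{(i)}|\le L$ for $2\le i\le j$, and

$$|M^{(j)}(x)-M^{(j)}(x')|\le L|x-x'|^{s-j}.$$

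If $s=\infty$, then $M$ extends analytically to the complex disc $|x-\theta|<\rho$, and $|M(x)-\alpha(x-\theta)|\le L$ there.

ZI: $\sigma_-\le\sigma(x)\le\sigma_+$ and $EZ^4(x)\le(3+L)\sigma^4(x)$ on $J$.

ZII: For some $\sigma_1$ with $|\sigma_1|\le L$, we have $|\sigma^2(x)-\sigma^2-\sigma_1(x-\theta)|\le L(x-\theta)^2$ on $J$.

The letter $K$ stands for constants, not always the same, that depend on the class and on $\delta$. The first lemma is a moment bound of the kind due to Chung [4].

LEMMA 1. *Let $X_1=0$ and $X_{k+1}=\Pi(X_k-Y_k/(ak))$. Under* MI *and* ZI, $E(X_k-\theta)^4\le Kk^{-2}$.

PROOF. Projection does not increase the distance to $\theta$. Expand the fourth power, use MI in the linear term, and use $Kk^{-2}x^2\le k^{-1}x^4+K^2k^{-3}$ in the quadratic term. This gives

$$E(X_{k+1}-\theta)^4\le(1-3/k)E(X_k-\theta)^4+Kk^{-3},$$

and induction completes the proof. ∎

The next lemma concerns the classical central difference weights

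$$w_k=\frac{(-1)^{k-1}(p!)^2}{k^2(p-k)!(p+k)!}\quad(0<|k|\le p),\qquad w_0=-\sum_{j=1}^pj^{-2}. \tag{5}$$

LEMMA 2. (i) *For polynomials of degree at most $2p$, $\sum w_kf(k)=\frac12f''(0)$. Also $|w_k|\le k^{-2}$ for $k\ne0$, and $\sum|w_k|\le\pi^2/2$.*

(ii) *If $f$ is analytic with $|f|\le1$ in the strip $|\operatorname{Im}y|<\ell$, where $2<\ell\le p^{1/2}$, then*

$$\Big|\sum w_kf(k)-\tfrac12f''(0)\Big|\le K\ell^{-1}\exp(-\pi\ell).$$

PROOF. (i) The weight $w_k$ is the coefficient of $y^2$ in the $k$th Lagrange polynomial for the nodes $-p,\dots,p$. This proves the first assertion, and the second is clear from (5). The weights sum to zero and are positive exactly for odd $k$. Hence $\sum|w_k|\le4(1+3^{-2}+\cdots)=\pi^2/2$.

(ii) Let $\Omega(y)=y\prod_{j\le p}(1-y^2/j^2)$. The residues of $f(y)/(y^2\Omega(y))$ sum to $\frac12f''(0)-\sum w_kf(k)$. We integrate along the lines $\operatorname{Im}y=\pm\ell'$, where $2<\ell'<\ell$.

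For $\operatorname{Re}y\ge-\frac12$ we have $|\Omega(y+1)/\Omega(y)|=|y+p+1|/|y-p|\ge1$. By symmetry, the minimum of $|\Omega|$ on these lines is therefore attained where $|\operatorname{Re}y|\le\frac12$. There, with $x=\ell'-1$,

$$|\Omega(y)|\ge x\prod_{j\le p}(1+x^2/j^2)\ge\pi^{-1}\sinh(\pi x)\exp(-x^2/p)\ge K^{-1}\exp(\pi\ell').$$

The integral of $|y|^{-2}$ along each line is $\pi/\ell'$. Let $\ell'\uparrow\ell$. ∎

Write $H(y)=2\Phi(y^{1/2})-1$.

LEMMA 3. *Let a density $f$ on a bounded interval be proportional to $\exp\{-\frac12\gamma x^2+\ell x-\psi(x)\}$. Suppose that $\gamma\ge0$, that $\psi$ is convex, and that $\exp(-\psi)$ is smooth, positive in the interior, and has zeros of order four at the endpoints. Put $\iota=\{E_f(\psi'')^2\}^{1/2}$. Then $f$ has variance at least $(\gamma+\iota)^{-1}$, and an interval of length $2w$ has probability at most*

$$\min\{w(\gamma+\iota)^{1/2},\ H(\gamma w^2)+\iota/(2\gamma)\}. \tag{6}$$

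PROOF. Integration by parts gives $\int(f')^2/f=\gamma+E_f\psi''\le\gamma+\iota$. The variance bound is the Cramér-Rao inequality. The first bound in (6) follows from $\sup f\le\frac12\int|f'|$ and Schwarz's inequality.

For the second bound, let $\gamma>0$. Take the normal density $f_0$ of variance $1/\gamma$ for which $(\log(f/f_0))'=E_f\psi'-\psi'$. The Gaussian logarithmic Sobolev inequality [8] gives $\int f\log(f/f_0)\le(2\gamma)^{-1}\operatorname{var}_f\psi'$. Since $-(\log f)''\ge\gamma$, the Brascamp-Lieb inequality [2] gives $\operatorname{var}_f\psi'\le\iota^2/\gamma$. By Pinsker's inequality, probabilities under $f$ and $f_0$ differ by at most $\iota/(2\gamma)$. ∎

We shall also use two facts about log-concave densities. Their marginals are log-concave [2]. On the line, such a density is bounded by the reciprocal of its standard deviation ([13], Lemma 5.5).

**4. The procedure.** Put $n=\Delta^{-2}$ and $\nu=z^2\sigma^2/\alpha^2$, so that $n^*=\nu n$. There are two tuning constants, $0<\eta\le1/50$ and a real number $\lambda_0$. Let

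$$m=\lceil\eta z^2\sigma_-^2b^{-2}n\rceil,\qquad\lambda=\lambda_0r,\qquad\rho'=(1-\eta)\rho.$$

Let $\tau=r/\Delta$ if $s<\infty$, and $\tau=2(\pi\rho')^{-1}\log(1/\Delta)$ if $s=\infty$. Any prescribed point outside $J$ is replaced by its projection.

A *probe* at $x$, of size $k$ and spacing $c$, consists of $k$ observations at each of $x+c$ and $x-c$. As in [20], it yields a slope estimate $A$: the difference of the two means divided by $2c$, truncated to $[a/2,2b]$. It also yields $\hat\sigma^2$, the average of the two sample variances truncated to $[\sigma_-^2,\sigma_+^2]$, and hence an estimate $z^2\hat\sigma^2/A^2$ of $\nu$.

*Step 0.* Run the recursion of Lemma 1 for $\lceil1/\Delta\rceil$ steps. At the point reached, make a probe of size $\lceil1/\Delta\rceil$ and spacing $\Delta^{1/4}$. Call the resulting estimate $\nu_0$, and put

$$S=\nu_0(1+z^{-2})^{1/2}/(\tau\Delta),\qquad c=\{S/(2m)\}^{1/2}. \tag{7}$$

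*Step 1.* Start the recursion afresh and run it for $m$ steps. Put $x_0=X_{m+1}$.

*Step 2.* Make a probe at $x_0$ of size $m$ and spacing $c$. From now on $A$ and $\hat\sigma^2$ refer to this probe.

*Step 3.* If $s\le2$, put $\hat Q=0$. Otherwise let $h=\pi/\tau$ and define

$$p=\lceil s\rceil,\quad y_k=kh\quad(s<\infty);\qquad p=\lceil\tau^2\rceil,\quad y_k=\rho'\tanh(kh/\rho')\quad(s=\infty).$$

For each $|k|\le p$ take $\lceil Sh^{-2}|w_k|\rceil$ observations at $x_0+y_k$, with mean $\bar Y_k$. Put $\hat Q=h^{-2}\sum w_k\bar Y_k$. This estimates $\frac12M''(\theta)$.

*Step 4.* Put $T=\lceil(1+\lambda)nz^2\hat\sigma^2/A^2\rceil$, and take $T-5m$ observations at $x_0$. For small $\Delta$ this number exceeds $T/2$. Let $C_0$ be the sum of the observations of steps 1, 2 and 4, minus $S\hat Q$.

*Step 5.* For $j=1,2$ in turn, take $m$ observations at $x_j=\Pi(x_0-C_{j-1}/(mA))$, and add their sum to $C_{j-1}$ to obtain $C_j$. Stop, and put

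$$\hat\theta=\bar X-C_2/(TA), \tag{8}$$

where $\bar X$ is the mean of the $T$ design points of steps 1, 2, 4 and 5.

Sampling in a few stages with a slightly adjusted total follows Hall [9]. Feedback from the cumulative sum of the observations goes back to Bather [1]. Here it makes $C_2$ small, so that the error in $A$ has little effect on (8).

THEOREM 1. *If $1<s<\infty$, the tuning constants can be chosen so that, for all small $\Delta$, the procedure is valid on $\mathcal P_s$ and has excess $O(r)$. If $s=\infty$ and $K_0>4(1+z^{-2})^{1/2}/(\pi\rho)$, they can be chosen so that, for all small $\Delta$, it is valid on $\mathcal P_\infty$ and has excess at most $K_0r$.*

PROOF. Until part (f) we condition on step 0, so that $S$ and $c$ are constants. The symbols $O$ and $o$ refer to $\Delta\to0$ and are uniform in the problem and in $\nu_0$. Constants in $O$ may depend on $\eta$ but not on $\lambda_0$, while $K$ depends on neither. We write $r_*$ for any quantity that is $O(r)$ when $s<\infty$ and $o(r)$ when $s=\infty$.

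Let $t=\min(s,2)$ and $q=\min(s,3)$. From (3) and (7),

$$S\asymp r^{-1},\quad S\tau^2\asymp nr,\quad c^2\asymp\Delta^2/r=o(r),\quad\Delta^{t-1}=o(r),\quad c^{q-1}=r_*. \tag{9}$$

The two quantities to be balanced, both of order $r$, are

$$v=\sigma^2/(\alpha^2S),\qquad u=S\tau^2/(2n^*).$$

Put $e=x_0-\theta$. By Lemma 1, $Ee^4\le Km^{-2}$, so that $P(|e|>c)=O(r^2)$. Since $N=O(n)$ always, we may restrict all expectations to the event $|e|\le c$, and we do so without further notation. On this event the points of steps 2 and 3 lie within $\rho$ of $\theta$ when $\Delta$ is small.

Let $g(x)=M(x)-\alpha(x-\theta)$. Put $\alpha_2=\frac12M''(\theta)$ if $s>2$ and $\alpha_2=0$ otherwise. Then $|g(x)|\le K|x-\theta|^t$ on $J$, and near $\theta$

$$g'(x)=2\alpha_2(x-\theta)+O(|x-\theta|^{q-1}). \tag{10}$$

(a) *The sample size.* Let $E'$ denote expectation given step 1. By (10), the slope estimate before truncation is $\alpha+O(|e|+c^{q-1})+D$, where

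$$D=(2mc)^{-1}\sum\pm Z_i$$

is a sum over the errors of step 2. We have $E'D=0$, $E'D^2=\alpha^2v+o(r)$ and $E'D^4=O(r^2)$.

The variable $\epsilon=\alpha/A-1$ is a bounded Lipschitz function of the untruncated estimate, smooth near $\alpha$. Therefore

$$E'|\epsilon+D/\alpha-D^2/\alpha^2|=O(|e|)+r_*,\quad E'|\epsilon^2-D^2/\alpha^2|=o(r),\quad E'\epsilon^4=O(r^2). \tag{11}$$

By ZI and ZII, $E|\hat\sigma^2-\sigma^2|=O(\Delta+c^2)=o(r)$. Hence

$$E|T/n^*-y|=o(r),\qquad y=(1+\lambda)(1+\epsilon)^2. \tag{12}$$

Step 0 uses $O(1/\Delta)$ observations. By Lemma 2, step 3 uses at most $\frac12S\tau^2+2p+1$. It follows that

$$EN/n^*\le1+\lambda+3v+u+r_*. \tag{13}$$

(b) *The bias.* Let $Q(x)$ be the mean of $\hat Q$ when $x_0=x$, and put

$$B(x)=m\{g(x+c)+g(x-c)\}-SQ(x),\qquad\beta=B(\theta)/(\sigma\sqrt{n^*}).$$

We claim that

$$\beta^2=r_*,\qquad\Delta E|B(x_0)-B(\theta)|=r_*. \tag{14}$$

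By (10), $B(\theta)=O(nc^q)+S\{\alpha_2-Q(\theta)\}$. The first term contributes $O(c^{q-1}r^{-1/2})$ to $\beta$, and the second vanishes if $s\le2$.

If $2<s<\infty$, Lemma 2(i) and Taylor's theorem give $Q(\theta)-\alpha_2=O(\tau^{2-s})$. This contributes $O(\tau^{1-s})=O(r^{1/2})$ to $\beta$.

If $s=\infty$, apply Lemma 2(ii) to $M(\theta+\rho'\tanh(hy/\rho'))$ as a function of $y$. It is bounded in the strip with $\ell=\tau\rho'/4$, because $\tanh$ maps $|\operatorname{Im}y|<\pi/4$ onto the unit disc. We obtain $Q(\theta)-\alpha_2=O(\tau\Delta^{1/2})$, which contributes $O(\Delta^{1/2})=o(r^{1/2})$ to $\beta$. This proves the first claim.

For $s>2$ and small $\Delta$ we have $|y_k|\le\min(1,|k|h)$, and so

$$\sum|w_k||y_k|=o(1). \tag{15}$$

Since $\sum w_k=0$, this gives $Q'(x)=h^{-2}\sum w_k\{M'(x+y_k)-M'(x)\}=o(\tau^2)$ for $|x-\theta|\le c$. In this range, for every $s$, (9) and (10) now give $B'(x)=O(n|x-\theta|)+nr_*$. The second claim follows.

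(c) *Steps 4 and 5.* Define

$$W=\sum_{\text{step 1}}\{Z_k+g(X_k)\}+\sum_{\text{step 2}}Z_i-S\{\hat Q-Q(x_0)\}+B(x_0).$$

Let $V_0,V_1,V_2$ be the sums of the errors in step 4 and in the two blocks of step 5. Then

$$C_2=\alpha T(\bar X-\theta)+W+V_0+V_1+V_2+(T-5m)g(x_0)+mg(x_1)+mg(x_2). \tag{16}$$

Lemma 1 and part (b) show that $C_0$ has $L^4$ norm $O(n^{1/2})$. By MI the same then holds for $C_1$. Thus $x_1-\theta$ and $x_2-\theta$ have $L^4$ norm $O(\Delta)$, even before projection. For all real $x$ we have $|M(\Pi x)-\alpha(x-\theta)|\le K|x-\theta|^t$. Consequently

$$C_j=-\epsilon C_{j-1}+m\alpha e+V_j+\varrho_j,\qquad\Delta E|\varrho_j|=O(\Delta^{t-1}),$$

where $\varrho_j$ is determined before the $j$th block. Together with (8) and (16), this yields

$$-\alpha T(\hat\theta-\theta)=W+\epsilon(1-\epsilon)m\alpha e+V_0+(1-\epsilon^2)V_1+(1+\epsilon)V_2+\varrho. \tag{17}$$

Here $\varrho$ consists of the last three terms of (16) and $\epsilon^3C_0-\epsilon^2\varrho_1+\epsilon\varrho_2$. It is determined before the last block. By (9), (11) and Hölder's inequality, $\Delta E|\varrho|=O(\Delta^{t-1}+r^{3/2})=o(r)$.

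Put

$$\xi=\frac W{\sigma\sqrt{n^*}},\qquad\zeta=\frac{m\alpha e}{\sigma\sqrt{n^*}},\qquad\mu=\frac m{n^*},$$

and

$$\Psi(x,w,y)=\Phi\Big(\frac{zy-x}{\sqrt w}\Big)-\Phi\Big(\frac{-zy-x}{\sqrt w}\Big).$$

The event in (1) is that (17), divided by $\sigma\sqrt{n^*}$, is at most $zT/n^*$ in modulus.

Given the past, $V_2$ is a sum of independent identically distributed variables. The Berry-Esseen theorem replaces it by a normal variable, with error $O(\Delta)$. Since $1+\epsilon\ge a/(2b)$, the resulting probability is a Lipschitz function of the normalized mean and variance. We may therefore delete $\varrho$ and replace $\sigma^2(x_2)$ by $\sigma^2$, with expected error $o(r)$.

The function $\Psi$ has total variation at most 2 in its first argument. Hence the same theorem allows us to treat $V_1$, and then $V_0$, in the same way. Using (12), we arrive at

$$P(|\hat\theta-\theta|\le\Delta)=E\Psi\big(\xi+\epsilon(1-\epsilon)\zeta,\ y-3\mu+\mu(2\epsilon-\epsilon^2+\epsilon^4),\ y\big)+o(r). \tag{18}$$

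The second argument is at least $y-5\mu$. By the choice of $m$ and the truncation of $A$, the last two arguments stay in a compact subset of $(0,\infty)$ that does not depend on $\eta$. Each derivative of $\Psi$ is bounded there.

(d) *The error in the slope.* Recalling that $y=(1+\lambda)(1+\epsilon)^2$, expand the integrand of (18) as

$$f_0(\xi)+\epsilon f_1(\xi,\zeta)+\epsilon^2f_2(\xi,\zeta)+O(|\epsilon|^3(1+|\zeta|^3)).$$

The variable $\zeta$ is determined by step 1, and $E\zeta^4\le K\eta^2$. By (11), the remainder has expectation $o(r)$.

Let $\phi$ be a function whose derivatives of orders 0, 1 and 2 are bounded by 1. Each error $Z_i$ of step 2 has coefficient $O(\Delta r^{1/2})$ in $D$ and $O(\Delta)$ in $\xi$. Expand $D^j\phi(\xi)$ to first order in $Z_i$, multiply by $\pm Z_i/(2mc)$, and sum over $i$. For $j=0,1$ this gives

$$E'D^{j+1}\phi(\xi)=jE'D^2\,E'\phi(\xi)+E'(D\xi)\,E'D^j\phi'(\xi)+O(\Delta).$$

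By ZII,

$$E'(D\xi)=\frac{\sigma^2(x_0+c)-\sigma^2(x_0-c)}{2c\sigma\sqrt{n^*}}=O(\Delta).$$

Thus $E'D\phi(\xi)=o(r)$ and $E'D^2\phi(\xi)=\alpha^2vE'\phi(\xi)+o(r)$.

The functions $f_1,f_2$ and their first two derivatives in $\xi$ are bounded by $K(1+\zeta^2)$. Hence, by (11), the right side of (18) equals

$$Ef_0(\xi)+vE(f_1+f_2)+r_*.$$

When $\xi=\zeta=\mu=\lambda=0$, the integrand of (18) is $2\Phi(z+z\epsilon)-1$, and then $f_1+f_2=z\varphi(z)(2-z^2)$. Also

$$E(|\xi|+|\zeta|+\zeta^2)+\mu+|\lambda|\le K\eta^{1/2}+o(1).$$

Therefore

$$P(|\hat\theta-\theta|\le\Delta)\ge Ef_0(\xi)+z\varphi(z)(2-z^2)v-K\eta^{1/2}r+r_*. \tag{19}$$

(e) *The leading term.* We have $f_0(x)=\Psi(x,1+\lambda-3\mu,1+\lambda)$. By (14), replacing $B(x_0)$ by $B(\theta)$ in $\xi$ changes $Ef_0(\xi)$ by $r_*$.

Given step 1, the errors of steps 2 and 3 are independent, and they enter $W$ with coefficients of modulus at most 1. Lindeberg's method replaces them by normal variables with total error $O(n\Delta^3)=O(\Delta)$. By ZII, those of step 2 contribute variance $2\mu+O(|e|+c^2)$ to $\xi$. By (15) and Lemma 2(i), those of step 3 contribute $u'+o(r)$, where $u'$ is a constant and $0\le u'\le u$. Hence $Ef_0(\xi)=E\psi_m(W_m)+r_*$, where

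$$\psi_k(x)=\Psi(x,1+\lambda+u'-k/n^*,1+\lambda),\qquad W_k=\beta+\frac1{\sigma\sqrt{n^*}}\sum_{i\le k}\{Z_i+g(X_i)\},$$

the sum being over step 1. The restriction to $|e|\le c$ can now be removed, with error $O(r^2)$.

Each $\psi_k$ is even, so $|\psi_k'(x)|\le K|x|$. Taylor's theorem and the identity $\partial_w\Psi=\frac12\partial_x^2\Psi$ give

$$|E\psi_k(W_k)-E\psi_{k-1}(W_{k-1})|\le K\{\Delta E|g(X_k)W_{k-1}|+\Delta^2E|X_k-\theta|+\Delta^3\}.$$

By Lemma 1, the $L^2$ norms of $g(X_k)$ and $W_{k-1}$ are at most $Kk^{-t/2}$ and $|\beta|+K\Delta k^{1/2}$. The sum of these bounds over $k\le m$ is $O(\Delta^{t-1}(1+|\beta|\log n))=o(r)$. Finally, since $\psi_0$ is even,

$$\psi_0(\beta)=1-\delta+z\varphi(z)(\lambda-u')+O(\beta^2)+o(r).$$

With (14) and (19), this proves

$$P(|\hat\theta-\theta|\le\Delta)\ge1-\delta+z\varphi(z)\{\lambda+(2-z^2)v-u\}-K\eta^{1/2}r+r_*. \tag{20}$$

(f) *Choice of the constants.* If $s<\infty$, fix $\eta$ and take $\lambda_0$ large. Then (20) gives validity, and (13) gives excess $O(r)$.

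If $s=\infty$, average (13) and (20) over step 0. The estimate $\nu_0$ is bounded away from $0$ and $\infty$. It tends to $\nu$ in probability, uniformly, since the points of its probe tend to $\theta$ and the noise in its slope estimate is of order $\Delta^{1/4}$. By (7), the means of $v$ and $u$ are within $o(r)$ of the known numbers $\bar v,\bar u$ defined by

$$(1+z^2)\bar v=2\bar u=(1+z^{-2})^{1/2}\tau\Delta.$$

Take $\lambda=(z^2-2)\bar v+\bar u+K\eta^{1/2}r$, with $K$ large enough for (20) to imply (1). By (13), the excess is at most

$$2(1+z^{-2})^{1/2}\tau\Delta+K\eta^{1/2}r+o(r).$$

Since $\tau\Delta=2r/\{\pi\rho(1-\eta)\}$, it remains only to choose $\eta$ small. ∎

REMARKS. The spacing in step 2 is of order $n^{-\gamma}$, with $\gamma=1/(s+1)$ for $s\le2$ and $\gamma=s/(4s-2)$ for $2\le s<\infty$. Thus $\gamma=\frac13$ when $s=2$, and Venter's value $\frac14$ is the limit as $s\to\infty$. In the analytic case the spacing is of order $n^{-1/4}(\log n)^{-1/2}$.

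**5. Lower bounds.** Fix $\alpha_0\in(a,b)$ and $\sigma\in[\sigma_-,\sigma_+]$. Let $\mathcal N_s$ be the part of $\mathcal P_s$ in which the errors are $N(0,\sigma^2)$ at every point. As in [19], we combine sample size and coverage into one Bayes risk. Put

$$\kappa=\frac1{z\varphi(z)},\qquad G(y)=y-1+\kappa\{1-\delta-H(z^2y)\}.$$

The function $G$ is strictly convex on $[0,\infty)$, and

$$G(1)=G'(1)=0,\qquad G''(1)=\tfrac12(1+z^2). \tag{21}$$

THEOREM 2. *If $2\le s<\infty$, there is $k>0$ such that, for small $\Delta$, every procedure valid on $\mathcal N_s$ has excess at least $kr$ there. If $s=\infty$, this holds for every $k<4(1+z^{-2})^{1/2}/(\pi\rho)$.*

PROOF. Consider the functions

$$M_\beta(x)=\alpha_0\{x+\beta_1\cos\omega(x)+\beta_2\sin\omega(x)\},\qquad|\beta|\le R. \tag{22}$$

Let $k_1,k_2$ be small positive constants. For $s<\infty$ take

$$\omega(x)=\tau x,\qquad\tau=k_2\Delta^{-1/(2s-1)},\qquad R=k_1\tau^{-s}.$$

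For $s=\infty$ fix $\rho_1>\rho$, on which constants may now depend, and take

$$\omega(x)=\tau\rho_1\operatorname{artanh}(x/\rho_1),\qquad\tau=\frac2{\pi\rho_1}\log\frac1\Delta,\qquad R=k_1\Delta^{1/2}.$$

This formula for $\omega$ is used on $|x|\le\frac12(\rho+\rho_1)$, and $\omega$ is continued linearly on the rest of the real line.

In both cases $\tau R\to0$, $|\theta|\le R$ and $M_\beta'=\alpha_0+O(\tau R)$, so MI holds for small $\Delta$. Condition MII holds if $k_1$ is small. For $s<\infty$ this is because $R\tau^s=k_1$. For $s=\infty$ it is because $R\exp|\operatorname{Im}\omega|\le R\exp(\pi\tau\rho_1/4)=k_1$ in the complex disc. On $[-R,R]$ we have $\omega'\sim\tau$ and $M_\beta''=O(\tau^2R)$.

We shall show that a procedure valid on the family (22) has excess at least

$$\{2(1+z^{-2})^{1/2}-o(1)\}\tau\Delta-K_1(\Delta/R)^2, \tag{23}$$

where $K_1$ depends only on $\delta$. This implies the theorem. For $s<\infty$ we have $\tau\Delta=k_2r$ and $(\Delta/R)^2=k_1^{-2}k_2^{2s}r$, and we take $k_2$ small. For $s=\infty$ the last term of (23) is $O(\Delta)=o(r)$, and we take $\rho_1$ close to $\rho$.

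A change of units leaves $\tau\Delta$, $\tau R$ and $n^*$ unchanged, so we may suppose that $\alpha_0=\sigma=1$. Then $n^*=n_0/\alpha^2$, where $n_0=z^2/\Delta^2$. We may also suppose that the excess is finite and that $|\hat\theta|\le R$.

Give $\beta$ the prior density proportional to $(1-|\beta|^2/R^2)_+^4$. Let $\Lambda(\beta)$ be the norm of the Hessian of its logarithm. Then $\Lambda\le KR^{-2}(1-|\beta|^2/R^2)^{-2}$, so that $E\Lambda^2\le KR^{-4}$. Write $E_*$ for expectation given the data and any randomization, and put $I=(E_*\Lambda^2)^{1/2}$. Thus $EI\le KR^{-2}$, with an absolute constant.

Let $P_*$ be the posterior probability that $|\hat\theta-\theta|\le\Delta$, and put

$$\mathcal L=E_*(N\alpha^2/n_0)-1+\kappa(1-\delta-P_*).$$

By validity, $E\mathcal L$ does not exceed the excess. It therefore suffices to prove that, uniformly in the data,

$$\mathcal L\ge\{2(1+z^{-2})^{1/2}-o(1)\}\tau\Delta-K_2I\Delta^2, \tag{24}$$

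with $K_2$ depending only on $\delta$.

Put $p_0=G(0)/(2\kappa)$. There are three cases in which (24) is immediate. If $P_*\le p_0$, then $\mathcal L\ge\frac12G(0)$. If $N\ge(4+2\kappa)n_0$, then $\mathcal L\ge1$. If $I\Delta^2\ge p_0^2/8$, we use $\mathcal L\ge-1-\kappa$ and take $K_2$ large. Suppose from now on that none of these cases occurs.

Rotate the parameter by putting

$$U=\beta_1\cos\omega(\hat\theta)+\beta_2\sin\omega(\hat\theta),\qquad V=-\beta_1\sin\omega(\hat\theta)+\beta_2\cos\omega(\hat\theta).$$

The level and the slope at $\hat\theta$ are then

$$M_\beta(\hat\theta)=\hat\theta+U,\qquad\tilde\alpha=M_\beta'(\hat\theta)=1+\omega'(\hat\theta)V.$$

Whatever the design and stopping rule, the log likelihood is quadratic in $(U,V)$. The coefficients of $-\frac12U^2$ and $-\frac12V^2$ are

$$N_U=\sum_{i\le N}\cos^2\{\omega(X_i)-\omega(\hat\theta)\},\qquad N_V=\sum_{i\le N}\sin^2\{\omega(X_i)-\omega(\hat\theta)\}.$$

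The observations are thus divided between level and slope:

$$N_U+N_V=N. \tag{25}$$

By the mean value theorem, $|\hat\theta-\theta|\le\Delta$ implies

$$|\hat\theta+U|\le\Delta\{\tilde\alpha+o(\tau\Delta)\}\le2\Delta, \tag{26}$$

where the $o$ term is nonrandom. Apply Lemma 3 to the posterior law of $U$ given $V$, and average over $V$. The first bound in (6) gives $p_0\le2\Delta(N_U+I)^{1/2}$, whence $N_U\Delta^2\ge p_0^2/8$. With $y=N_U/n_0$, the second bound then gives

$$P_*\le E_*H(z^2y\tilde\alpha^2)+o(\tau\Delta)+4p_0^{-2}I\Delta^2. \tag{27}$$

The posterior law of $\hat\theta+U$ is log-concave, and by (26) it gives mass at least $p_0$ to $[-2\Delta,2\Delta]$. Its standard deviation is therefore at most $4\Delta/p_0$. By Chebyshev's inequality its mean is $O(\Delta)$. Hence $E_*|\hat\theta-\theta|=O(\Delta)$, and

$$E_*|\alpha-\tilde\alpha|=O(\tau^2R\Delta)=o(\tau\Delta).$$

Combining this with (25) and (27), we obtain

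$$\mathcal L\ge E_*G(y\tilde\alpha^2)+(1-o(1))N_V/n_0-o(\tau\Delta)-4\kappa p_0^{-2}I\Delta^2. \tag{28}$$

Next we show that

$$E_*G(y\tilde\alpha^2)\ge(1+z^2-o(1))\operatorname{var}_*\tilde\alpha. \tag{29}$$

Recall that $\tilde\alpha=1+O(\tau R)$. If $|y-1|\le(\tau R)^{1/2}$, then (21) gives $G(y\tilde\alpha^2)\ge(1+z^2-o(1))(y^{1/2}\tilde\alpha-1)^2$, and (29) follows. Otherwise $G(y\tilde\alpha^2)\ge\tau R/K$, while $\operatorname{var}_*\tilde\alpha=O(\tau^2R^2)$, so (29) holds again.

Apply the variance bound of Lemma 3 to $V$ given $U$. With Jensen's inequality it yields $\operatorname{var}_*\tilde\alpha\ge(1-o(1))\tau^2/(N_V+I)$. Finally,

$$\frac{(1+z^2)\tau^2}{N_V+I}+\frac{N_V+I}{n_0}\ge2(1+z^{-2})^{1/2}\tau\Delta.$$

Substitution in (28) proves (24). ∎

The last theorem shows that a small excess forces the design to be spread out near the root. It also supplies the lower bound for $s<2$. When $s=\infty$ the exponent $2/(s-1)$ is read as zero.

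THEOREM 3. *For $1<s\le\infty$ there is $k>0$ with the following property. If a procedure is valid on $\mathcal N_s$ and has excess at most $\epsilon$ there, where $\Delta\le\epsilon\le k$, then for some line $M(x)=\alpha_0(x-\theta)$ in $\mathcal N_s$,*

$$E\sum_{i\le N}\min\{(X_i-\theta)^2,\ \epsilon^{2/(s-1)}\}\ge k/\epsilon. \tag{30}$$

*In particular, if $1<s\le2$ and $\Delta$ is small, every procedure valid on $\mathcal N_s$ has excess at least $r/K$.*

PROOF. Again take $\alpha_0=\sigma=1$, which affects only constants. Terminate the procedure after at most $\lceil\Delta^{-4}\rceil$ observations. On $\mathcal N_s$ this lowers the coverage by $O(\Delta^2)$, by Markov's inequality.

Let $P_0$ be the joint law of $\theta$ and the data when $\theta$ is $N(0,\Delta)$ and $M(x)=x-\theta$. The values of $\theta$ excluded by MI have exponentially small probability and are negligible in what follows. The posterior law of $\theta$ is normal with precision $N+\Delta^{-1}$. With $y=(N+\Delta^{-1})/n_0$, the hypotheses therefore give

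$$E_0H(z^2y)\ge1-\delta-K\Delta,\qquad E_0y\le1+K\epsilon.$$

It follows that $0\le E_0G(y)\le E_0y-1+K\Delta\le K\epsilon$.

Put $D=\min(y,2)-1$. By (21) and convexity, $D^2+(y-2)_+\le KG(y)$. Hence

$$E_0D\ge-K\epsilon,\qquad E_0D^2\le K\epsilon. \tag{31}$$

Let $P_1$ be the joint law with the same prior and with

$$M(x)=x-\theta+\lambda\tau^{-1}\sin\tau(x-\theta),\qquad\lambda=K_3\epsilon,$$

where $K_3$ is a large constant. If $s<\infty$, take $\tau=k_3\epsilon^{-1/(s-1)}$, with $k_3$ so small that MII holds. This is possible since $\lambda\tau^{s-1}=K_3k_3^{s-1}$. If $s=\infty$, take $\tau=1$. For small $\epsilon$ these functions belong to $\mathcal N_s$, apart from the negligible values of $\theta$.

Their slope at the root is $1+\lambda$, so that

$$E_1D\le(1+\epsilon)(1+\lambda)^{-2}-1+K\Delta\le K\epsilon-\lambda.$$

For $K_3$ large, (31) thus gives $E_0D-E_1D\ge\epsilon$. Let $\chi^2=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$. Since $|D|\le1$, Schwarz's inequality gives

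$$\epsilon\le2\chi(E_0D^2)^{1/2}+\chi^2.$$

By (31), $\chi^2\ge\epsilon/K$. On the other hand, $\chi^2$ is at most the Kullback-Leibler divergence of $P_0$ from $P_1$, which equals

$$\tfrac12\lambda^2E_0\sum_{i\le N}\tau^{-2}\sin^2\tau(X_i-\theta)\le\tfrac12\lambda^2E_0\sum_{i\le N}\min\{(X_i-\theta)^2,\tau^{-2}\}.$$

This proves (30) on average over $\theta$, and hence for some $\theta$ allowed by MI.

For the last assertion, let $\epsilon$ be the larger of $\Delta$ and the excess; we may assume $\epsilon\le k$. The left side of (30) is at most $K\Delta^{-2}\epsilon^{2/(s-1)}$, so $\epsilon\ge r/K$. Since $\Delta=o(r)$, the assertion follows. ∎

As $\mathcal N_s\subset\mathcal P_s$, the proof of (4) is complete.

REMARKS. Suppose that a valid procedure keeps $E\sum(X_i-\theta)^2=O(\log n^*)$ uniformly over straight lines, which is the order achieved by the designs of Lai and Robbins. By (30), its worst-case cost is at least of order $n^*/\log n^*$ observations, whatever its stopping rule.

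For $s\le2$, (30) also describes every valid procedure with excess $O(r)$. On some straight line, such a procedure must on average place a positive fraction of all its observations at distance at least of order $(n^*)^{-1/(s+1)}$ from the root. This is much farther than the final error $\Delta$, and it is the spacing used in step 2.

**6. Concluding remarks.**

1. The cost in (4) is due to the slope. If $\alpha$ is given, put $A=\alpha$ and $c=0$, and omit steps 0 and 3. In the proof of Theorem 1 we then have $\epsilon=\beta=u=v=0$, no restriction on $e$ is needed, and every remaining error term is $o(r)$. The excess can therefore be made $o(r)$, although the variance, the error laws and the rest of $M$ remain unknown.

2. Theorem 1 covers quantal responses. Here $M=F-F(\theta)$ and $\sigma^2(x)=F(x)\{1-F(x)\}$. Conditions ZI and ZII hold with suitable constants if $s\ge2$ and $F$ stays away from 0 and 1 on $J$. Our lower bounds use normal errors and make no claim about that subclass taken by itself.

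3. That analytic classes admit exact constants is known from nonsequential function estimation [7]. For finite $s$ we have found the order only. The procedure uses the constants defining the class, and we have not tried to make it economical at moderate $\Delta$.
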